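# How Much Client Drift Can a Server Optimizer Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients take $K$ local steps at a fixed learning rate $\eta_l$, federated optimization stalls at an error of first order in $\gamma=\eta_lK$. The known remedies change what clients compute, store or send. We ask how much of this error can be removed by changing only the server optimizer, and we determine the answer up to constant factors. Under full participation, no server optimizer improves on first order. Under cross-device sampling, where the server sees only the average update of a cohort that it never meets again, the sampling noise reveals the drift. We give a server optimizer that uses this noise to reach error $O(\gamma^2)$ on nonconvex losses with Lipschitz Hessians, and we prove that no server optimizer does better, however long it runs. For quadratic clients that can be visited $r$ times, the optimal error is $\Theta(\gamma^{2r})$ in dimension $d>2r$ and zero in dimension $d\le 2r$. With one visit, beating first order requires $\Omega(d/\log d)$ rounds.

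## 1 Introduction

The FedOpt framework of Reddi et al. (2021) divides federated learning between two optimizers. Clients run $K$ steps of a client optimizer, and a server optimizer treats their average displacement as a *pseudo-gradient*. Reddi et al. obtain FedAdagrad, FedAdam and FedYogi by changing the server optimizer alone. This restriction matters in cross-device learning, where clients keep no state and a given client is rarely sampled twice.

The pseudo-gradient is biased by *client drift*. At a fixed client learning rate $\eta_l$, the bounds of Reddi et al. on the gradient norm retain a term proportional to $\eta_lK$. They conclude that convergence requires decaying $\eta_l$ rather than the server learning rate, and they suggest control variates for strong heterogeneity. Both remedies act on the clients. Since the framework allows any server optimizer, it raises a question: *with the client procedure held fixed, what is the smallest error that a server optimizer can reach?*

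The answer depends on participation, and partial participation is the more informative case. To first order, client drift is the gradient of the variance of the client gradients. Full participation averages this variance away. Random cohorts expose it through their disagreement. A server that tracks second moments, as the adaptive methods already do for a different purpose, can therefore cancel the leading term of the drift. The next term cannot be identified from anything the server observes.

**Main contributions.** Let $\gamma=\eta_lK$.

- We give a server optimizer, FedDither, whose limiting gradient norm is $O(\gamma^2)$ on nonconvex losses with Lipschitz Hessians (Theorem 1). Clients run unmodified local SGD, and the server sees only cohort averages.
- We prove a matching lower bound for all server optimizers, with the right dependence on smoothness and heterogeneity. We also show that full participation confines every server optimizer to first order (Theorem 2).
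- For quadratic clients, each visit to a cohort is worth exactly two orders of $\gamma$. The drift can be removed entirely once the number of visits reaches half the dimension (Theorem 3).
- With one visit per cohort, no server optimizer beats first order in a dimension-free number of rounds (Theorem 4).

**Related work.** The fixed-point bias of local updates is well known (Pathak & Wainwright, 2020). For quadratics, Charles & Konečný (2021) show that the mean pseudo-gradient is the gradient of a surrogate loss, so server momentum changes the speed of convergence but not the limit. Wang (2026) computes the exact worst-case bias of such updates under full aggregation. For general losses the pseudo-gradient need not be a gradient (Charles & Rush, 2022). Its first-order expansion appears in Nichol et al. (2018), Dandi et al. (2022) and Mangold et al. (2025).

Existing corrections modify the clients. SCAFFOLD (Karimireddy et al., 2020) needs client state, and Mime (Karimireddy et al., 2021) needs additional messages. Mangold et al. (2025) cancel the first-order bias for strongly convex clients by Richardson–Romberg extrapolation, which requires two client learning rates. To our knowledge, no earlier method improves the order of the bias from the server alone, and no earlier result bounds what all server optimizers can achieve from sampled cohorts.

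The closest idea comes from econometrics. Average consumer welfare is not identified from cross-sectional demand data (Hausman & Newey, 2016). Maes & Malhotra (2023) show that the variance of demand identifies one more term of its Taylor expansion, and that the following term is not identified. Theorems 1 and 2 establish the analogous phenomenon for local SGD, with a finite-time algorithm and minimax bounds against adaptive queries.

We also borrow several tools. The gradient estimator is that of Flaxman et al. (2005). Building measures with equal projections by applying a differential operator to a bump function follows Cuesta-Albertos et al. (2007). One lower bound uses the classical non-uniqueness of iterative roots (Kuczma et al., 1990). The exponent $2r$ parallels the degree of exactness of Gauss quadrature (Golub & Meurant, 2010).

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants, unless they carry a subscript. We write $DG$ for the Jacobian of $G$.

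## 2 Federated Learning with a Fixed Client Optimizer

Clients $i$ are drawn from a population $\mathcal P$, which may be finite or infinite. The goal is to find a near-stationary point of

$$f(x)=\mathbb E_{i\sim\mathcal P}F_i(x),\qquad F_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z),\qquad x\in\mathbb R^d,$$

where $f^*=\inf f>-\infty$. We make three assumptions.

**Assumption 1 (Smoothness).** Each $f_i(\cdot,z)$ is twice continuously differentiable. Its Hessian has norm at most $L$ and is $\rho$-Lipschitz. We allow $\rho=\infty$, in which case the Lipschitz condition is dropped.

**Assumption 2 (Dissimilarity).** For some $\zeta>0$ and all $i,z,x$, we have $\|\nabla f_i(x,z)-\nabla f(x)\|\le\zeta+\frac12\|\nabla f(x)\|$.

**Assumption 3 (Constant local variance).** The quantity $\sigma_l^2=\mathbb E_{i,z}\|\nabla f_i(x,z)-\nabla F_i(x)\|^2$ does not depend on $x$.

Assumption 2 is weaker than assuming bounded gradients, and it admits quadratics with different Hessians. Assumption 3 holds for exact gradients and for additive noise. Reddi et al. also state their local variance assumption as an equality.

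A client that receives $x$ draws independent samples $z_0,\dots,z_{K-1}$, sets $x_0=x$, and computes

$$x_{k+1}=x_k-\eta_l\nabla f_i(x_k,z_k),\qquad \Delta_i(x)=x_K-x .$$

Its normalized pseudo-gradient is $G_i(x)=-\Delta_i(x)/\gamma$, with mean $\bar G(x)=\mathbb E\,G_i(x)$. Throughout, $K\ge2$ and $\gamma L\le c_0$, where $c_0\le1/12$ is a sufficiently small absolute constant.

In each round the server broadcasts one point $x$. We consider two kinds of access.

- **Mean access.** The server receives $\bar G(x)$. This describes full participation with exact gradients.
- **$r$-visit access.** The server receives the average of $\Delta_i(x)$ over a cohort of $s\ge1$ independent draws from $\mathcal P$. It may keep a cohort for at most $r$ consecutive rounds. The cross-device setting is $r=1$.

A *server optimizer* is any randomized rule that chooses each broadcast from the history and outputs a point $\hat x_T$ after $T$ rounds. It may know $T,\eta_l,K,s,L,\rho,\zeta$, but it cannot change $\eta_l$ or $K$.

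The **floor** of a class of populations is the infimum of all $\varepsilon$ for which some server optimizer satisfies

$$\liminf_{T\to\infty}\ \Pr\big[\|\nabla f(\hat x_T)\|\le\varepsilon\big]\ge 2/3$$

for every population in the class. Our results are stated in terms of

$$\mathcal E=\gamma^2L^2\zeta+\min\{\rho\gamma^2\zeta^2,\ \gamma L\zeta\}.$$

## 3 Drift-Correcting Server Optimization

Let $W(x)=\mathbb E_i\|\nabla F_i(x)-\nabla f(x)\|^2$ and $\lambda=\gamma(K-1)/(4K)$. Near a stationary point, $\bar G$ is approximately $\nabla f-\lambda\nabla W$. The server cannot evaluate $\nabla W$, but it can estimate the variance of the updates by comparing two cohorts. Randomly perturbing the broadcast turns this into an estimate of the gradient of the variance.

**Algorithm 1: FedDither**

Input: $x_0$, server learning rate $\eta$, parameter $\tau$. For $t=0,\dots,T-1$:

1. Broadcast $x_t$ to a fresh cohort and receive $\Delta^0_t$. Set $R_t=\|\Delta_t^0\|+\tau$.
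2. Draw $u_t$ uniformly from the unit sphere.
3. Broadcast $x_t+R_tu_t$ to two fresh cohorts and receive $\Delta_t$ and $\Delta_t'$.
4. Set $\displaystyle\tilde\Delta_t=\frac{\Delta_t+\Delta_t'}2-\frac{(K-1)sd}{8K}\cdot\frac{\|\Delta_t-\Delta_t'\|^2}{R_t}\,u_t$.
5. Set $x_{t+1}=x_t+\eta\tilde\Delta_t$.

An iteration consists of three ordinary rounds with one-visit access. All proofs are in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Psi=f(x_0)-f^*$. If $\tau=2\gamma\zeta$ and $\eta\gamma\le c_0/(Ld^2)$, then the iterates of Algorithm 1 satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\Psi}{\eta\gamma T}+\eta\gamma Ld^2\zeta^2+\mathcal E^2 .$$

Balancing the first two terms gives an explicit rate.

**Corollary 1.** *With $\eta\gamma=\min\{c_0/(Ld^2),\ \sqrt{\Psi/(Ld^2\zeta^2T)}\}$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim d\zeta\sqrt{\frac{L\Psi}T}+\frac{d^2L\Psi}T+\mathcal E^2 .$$

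**Remark 1.** Without Assumption 3, the same proof applies with $\mathcal E+\eta_lL\zeta$ in place of $\mathcal E$. The extra term is smaller than the first-order drift by a factor $K$.

## 4 Limits of Server Optimization

The next result shows that the limiting error of FedDither is optimal, and that partial participation is needed to reach it.

**Theorem 2.** *Consider the class of all populations satisfying Assumptions 1–3.*

*(a) Under mean access, the floor is $\Theta(\gamma L\zeta)$.*

*(b) Under one-visit access with $d\ge3$ and any cohort size, the floor is $\Theta(\mathcal E)$.*

Quadratic clients with exact gradients show the mechanism. If $\nabla F_i(x)=A_ix+a_i$, then $G_i(x)=\frac1K\sum_{k<K}(I-\eta_lA_i)^k\nabla F_i(x)$. Hence $G_i(x)=M_ix+b_i$, where $M_i=(I-(I-\eta_lA_i)^K)/\gamma$ is symmetric and $\|M_i\|\le2L$. Inverting this relation gives

$$\nabla F_i(x)=h(M_i)\,G_i(x),\qquad h(m)=\frac{1-(1-\gamma m)^{1/K}}{\eta_l m}=\sum_{k\ge0}h_k(\gamma m)^k. \tag{1}$$

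The binomial series yields

$$h_k=\frac1{(k+1)!}\prod_{j=1}^k\Big(j-\frac1K\Big),\qquad \frac{2^{-k}}{k+1}\le h_k\le1 . \tag{2}$$

The server thus needs the mixed moments $\mathbb E[M_i^kG_i(x)]$. With $r$ visits it can learn the first $2r$ of them, and in general no more.

**Theorem 3.** *Consider the quadratic populations with exact gradients that satisfy Assumptions 1–2, under $r$-visit access with any cohort size.*

*(a) If $d\le2r$, the floor is $0$.*

*(b) If $d>2r$, the floor lies between $c_r(\gamma L)^{2r}\zeta$ and $16(2\gamma L)^{2r}\zeta$, where $c_r>0$ depends only on $r$.*

*The lower bound holds for strongly convex clients with condition number at most $4/3$, even if the server sees every client's update separately.*

Finally, the dimension cannot be removed from Theorem 1.

**Theorem 4.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $s\le e^{cd}$ and $T\le cd/\log d$. For every server optimizer with one-visit access, there is a population of strongly convex quadratics satisfying Assumptions 1–3 for which*

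$$\Pr\big[\|\nabla f(\hat x_T)\|\ge c\gamma L\zeta\big]\ge1/2 .$$

**Discussion.**

(i) **Participation.** Under full participation with exact gradients, Theorem 2(a) applies to FedAvg, FedAdagrad, FedAdam, FedYogi and any other server optimizer. Replacing the exact mean by noisy cohort averages lowers the floor from first to second order.

(ii) **Client learning rates.** Theorem 2(b) confirms the view of Reddi et al. that exact convergence requires action on the clients. The server can, however, relax the requirement. For a small target gradient norm $\varepsilon$, the admissible $\gamma$ grows from order $\varepsilon/(L\zeta)$ to order $\sqrt{\varepsilon/(L^2\zeta+\rho\zeta^2)}$.

(iii) **Smoothness.** If $\rho\gamma\zeta\ge L$, then $\mathcal E=\Theta(\gamma L\zeta)$. Regularity of the Hessian is therefore necessary. With Lipschitz gradients alone, first order is optimal under either kind of access.

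(iv) **Cost and scope.** The round complexity in Corollary 1 scales as $d^2$ and does not improve with the cohort size, while Theorem 4 only forces $d/\log d$. The hard populations in Theorems 3 and 4 are infinite, modelling pools too large for a client to be resampled. Our results are theoretical, and we make no claim about performance on large models.

## 5 Conclusion

With one visit per client, a server optimizer can remove the first order of client drift, but not the second. The information it needs is in the disagreement between cohorts, which is usually treated as noise. Two questions remain open: the optimal dependence of the number of rounds on $d$, and whether $r$ visits give order $2r$ for sufficiently smooth non-quadratic losses.

## A Proof of Results

### A.1 Main Challenges

The server observes the variance of pseudo-gradients, whereas the drift involves the variance of gradients. Because the correction differentiates this variance, the two must be compared at the level of derivatives, uniformly in $K$.

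For the lower bounds on the floor, the server has unlimited rounds. Statistical closeness is therefore not enough. We need two populations that produce exactly the same law of replies under adaptive queries.

### A.2 Proof of Theorem 1

Define

$$N(x)=\|\nabla f(x)\|,\qquad \Gamma(x)=\zeta+\tfrac32N(x),\qquad\theta(x)=\gamma L^2+\min\{\rho\gamma\Gamma(x),L\}.$$

We omit the argument when it is $x$. By Assumption 2, every sample gradient at $x$ has norm at most $\Gamma$. All derivatives below are locally bounded uniformly over clients and samples, so we may differentiate under expectations.

**Lemma 1.** *Fix a client and its samples. Let $g_k$ and $H_k$ be the gradient and Hessian of $\phi_k=f_i(\cdot,z_k)$ at $x$, and let $\bar g,\bar H$ be their averages over $k$. Then $\|G_i\|\le2\Gamma$ and*

$$\|G_i-\bar g\|\le2\gamma L\Gamma,\qquad \Big\|G_i-\bar g+\frac{\eta_l}K\sum_{j<k}H_kg_j\Big\|\lesssim\gamma\Gamma\theta,\qquad \|DG_i-\bar H\|\lesssim\theta .$$

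*Proof.* We have $G_i=\frac1K\sum_k\nabla\phi_k(x_k)$. By induction, $\|x_k-x\|\le2\gamma\Gamma$ and $\|\nabla\phi_k(x_k)\|\le\Gamma+2\gamma L\Gamma\le2\Gamma$. Hence $\|\nabla\phi_k(x_k)-g_k\|\le2\gamma L\Gamma$, which gives the first bound.

Within distance $2\gamma\Gamma$ of $x$, the Hessian of $\phi_k$ differs from $H_k$ by at most $2\theta$. Therefore

$$\nabla\phi_k(x_k)=g_k+H_k(x_k-x)+O(\gamma\Gamma\theta),\qquad x_k-x=-\eta_l\sum_{j<k}g_j+O(\gamma^2L\Gamma).$$

Since $\gamma L^2\le\theta$, the second bound follows.

Finally, $DG_i=\frac1K\sum_k\nabla^2\phi_k(x_k)Dx_k$, where $Dx_k$ is a product of $k$ matrices $I-\eta_l\nabla^2\phi_j(x_j)$. Thus $\|Dx_k-I\|\le e^{\gamma L}-1\le2\gamma L$, which gives the third bound. ∎

**Lemma 2.** *Let $V(x)=\mathbb E\|G_i(x)-\bar G(x)\|^2$. Then*

$$\|\bar G+\lambda\nabla W-\nabla f\|\lesssim\gamma\Gamma\theta+\gamma LN,\qquad\|\nabla V-\nabla W\|\lesssim\Gamma\theta .$$

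*Proof.* The samples are independent given the client. So for $j<k$,

$$\mathbb E[H_kg_j]=\mathbb E_i[\nabla^2F_i\nabla F_i]=\tfrac12\nabla W+\nabla^2f\,\nabla f .$$

Since $\frac{\eta_l}K\binom K2=2\lambda$, the first claim follows by taking expectations in Lemma 1.

Next, $\mathbb E\|\bar g-\nabla f\|^2=W+\sigma_l^2/K$. By Assumption 3, differentiating gives

$$\nabla W=2\,\mathbb E[\bar H(\bar g-\nabla f)],\qquad\text{while}\qquad\nabla V=2\,\mathbb E[DG_i^\top(G_i-\bar G)] .$$

By Lemma 1, these differ by $O(\theta\Gamma+L\cdot\gamma L\Gamma)=O(\Gamma\theta)$. ∎

Without Assumption 3, the last comparison gains the term $\nabla\sigma_l^2/K$, of norm $O(L\Gamma/K)$. It is multiplied by $\lambda$ below, which proves Remark 1.

**Lemma 3.** *Conditionally on $x_t=x$, the vector $\tilde g=-\tilde\Delta_t/\gamma$ satisfies*

$$\|\mathbb E\tilde g-\nabla f(x)\|\lesssim\mathcal E+\gamma LN,\qquad\mathbb E\|\tilde g\|^2\lesssim d^2\Gamma^2 .$$

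*Proof.* **The radius.** By Lemma 1, Assumption 2 and $\gamma L\le1/12$, every client has $\|G_i-\nabla f\|\le\frac76\zeta+\frac34N$. So $\frac14N-\frac76\zeta\le\|\Delta_t^0\|/\gamma\le2\Gamma$, and $R=R_t$ satisfies

$$\gamma\Gamma/6\le R\le4\gamma\Gamma .$$

Condition on $R$, and let $\|y-x\|\le R$. Then $N(y)\le N+4\gamma L\Gamma$, $\Gamma(y)\le2\Gamma$ and $\theta(y)\le2\theta$. All Hessians at $y$ are within $4\theta$ of their values at $x$. From $\nabla W=2\mathbb E_i[\nabla^2F_i(\nabla F_i-\nabla f)]$ we get

$$\|\nabla W(y)-\nabla W(x)\|\lesssim\Gamma\theta+L^2R\lesssim\Gamma\theta. \tag{3}$$

**The bias.** Let $G,G'$ be the normalized replies of the two cohorts at $x+Ru$. Then

$$\tilde g=\frac{G+G'}2+\frac{\lambda sd}{2R}\|G-G'\|^2u,\qquad\mathbb E\big[\|G-G'\|^2\mid u\big]=\frac2sV(x+Ru).$$

By the divergence theorem, $\frac dR\mathbb E[V(x+Ru)u]=\mathbb E\nabla V(x+Rv)$, where $v$ is uniform in the unit ball. Lemma 2 and (3) now give

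$$\mathbb E\tilde g=\mathbb E\bar G(x+Ru)+\lambda\mathbb E\nabla V(x+Rv)=\mathbb E\nabla f(x+Ru)+O(\gamma\Gamma\theta+\gamma LN).$$

Since $\mathbb Eu=0$, we have $\|\mathbb E\nabla f(x+Ru)-\nabla f(x)\|\le4R\theta\lesssim\gamma\Gamma\theta$.

It remains to bound $\gamma\Gamma\theta$. If $N\le\zeta$, then $\Gamma\le\frac52\zeta$ and $\gamma\Gamma\theta\lesssim\mathcal E$. Otherwise $\Gamma\le\frac52N$, and $\theta\le2L$ gives $\gamma\Gamma\theta\lesssim\gamma LN$.

**The second moment.** Given $u$, the vector $G-G'$ is an average of $s$ independent centered vectors of norm at most $8\Gamma$. Expanding the fourth power gives $\mathbb E\|G-G'\|^4\le3(8\Gamma)^4/s^2$. Hence

$$\mathbb E\|\tilde g\|^2\lesssim\Gamma^2+\lambda^2d^2\Gamma^4/R^2\lesssim d^2\Gamma^2 .$$

Both bounds are uniform in $R$, so the conditioning can be removed. ∎

**Putting the pieces together.** Let $\alpha=\eta\gamma$ and $N_t=N(x_t)$. By smoothness and Lemma 3, for an absolute constant $C$,

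$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\alpha N_t^2+C\alpha N_t(\mathcal E+\gamma LN_t)+CL\alpha^2d^2(\zeta^2+N_t^2).$$

We use $C\mathcal EN_t\le\frac14N_t^2+C^2\mathcal E^2$, together with $\gamma L\le c_0$ and $L\alpha d^2\le c_0$. For $c_0\le1/(8C)$, the right side is at most

$$f(x_t)-\tfrac\alpha2N_t^2+C^2\alpha\mathcal E^2+CL\alpha^2d^2\zeta^2 .$$

Summing over $t$ proves the theorem. ∎

### A.3 Proof of Theorem 2

We use two auxiliary lemmas here and below.

**Lemma 4.** *Suppose two populations in a class give the same law of replies for every server optimizer. If their objectives satisfy $\max_\pm\|\nabla f_\pm(x)\|\ge\varepsilon$ for all $x$, then the floor is at least $\varepsilon$.*

*Proof.* The output has the same law in both cases. For $\varepsilon'<\varepsilon$, the sets $\{\|\nabla f_\pm\|\le\varepsilon'\}$ are disjoint, so their probabilities sum to at most $1$. ∎

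**Lemma 5.** *Let $0<\ell\le L/4$. Consider any distribution of pairs $(M_i,b_i)$ with $M_i$ symmetric, $\|M_i-\ell I\|\le\ell/10$ and $\|b_i\|\le\zeta/3$. The maps $M_ix+b_i$ are the pseudo-gradients of a quadratic population that satisfies Assumptions 1–3 with $\rho=\sigma_l=0$. Its Hessians have spectra in $[0.9\ell,1.2\ell]$.*

*Proof.* Following (1), put $A_i=M_ih(M_i)$ and $a_i=h(M_i)b_i$. By (2), $1\le h\le1.05$ on the spectrum of $M_i$, which gives the claim about spectra. Let $\bar A,\bar a$ denote the means, so that $\|(A_i-\bar A)\bar A^{-1}\|\le1/3$. Assumption 2 follows from

$$\nabla F_i-\nabla f=(A_i-\bar A)\bar A^{-1}(\nabla f-\bar a)+a_i-\bar a$$

and $\frac73\sup_i\|a_i\|\le\zeta$. ∎

**Upper bounds.** For (b), run Algorithm 1 with $\eta\gamma=c_0/(Ld^2\sqrt T)$ and output a uniformly random iterate. Theorem 1 and Markov's inequality bound the floor by $O(\mathcal E)$.

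For (a), use $\tilde g=\bar G(x_t)$. By Lemma 1, it satisfies the conclusions of Lemma 3 with $\gamma L\zeta$ in place of $\mathcal E$. The same descent argument applies.

**Lower bound in (a).** Let $\ell=L/4$. The population $\mathcal P_\pm$ has two equally likely clients, with pairs

$$(1.1\ell I,\ \pm\tfrac\zeta3e_1)\qquad\text{and}\qquad(0.9\ell I,\ \mp\tfrac\zeta3e_1).$$

Both populations have $\bar G(x)=\ell x$ and the same mean Hessian. By (1) and (2), for every $x$,

$$\|\nabla f_+(x)-\nabla f_-(x)\|=\tfrac\zeta3\big(h(1.1\ell)-h(0.9\ell)\big)\ge\gamma L\zeta/240 .$$

Lemmas 4 and 5 conclude the proof of (a).

**Lower bound in (b).** Theorem 3(b) with $r=1$, proved in Section A.4, gives the term $\gamma^2L^2\zeta$. It remains to obtain the second term of $\mathcal E$ when $\rho>0$. We use losses that depend on a single coordinate.

Put $v=\zeta/2$, $P=\gamma v$ and $\epsilon=c\min\{\gamma L,\rho\gamma^2\zeta\}$, where $c\le1$ is a small absolute constant. Define

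$$\psi(y)=y+\frac{\epsilon P}{2\pi}\sin\frac{2\pi y}P,\qquad S(x)=\psi\big(\psi^{-1}(x)-P/K\big),\qquad F_1'(x)=\frac{x-S(x)}{\eta_l}.$$

A gradient step on $F_1$ is the map $S$. Since $\psi(y-P)=\psi(y)-P$, its $K$-th iterate is $x\mapsto x-P$.

With $y=\psi^{-1}(x)$, a direct computation gives

$$F_1'(x)=v+\nu\cos\Big(\frac{2\pi y}P-\frac\pi K\Big),\qquad\nu=\epsilon v\,\frac K\pi\sin\frac\pi K\in\Big[\frac{2\epsilon v}\pi,\ \epsilon v\Big].$$

We have $|dy/dx|\lesssim1$ and $|d^2y/dx^2|\lesssim1/P$. Hence $|F_1''|\lesssim\epsilon/\gamma$ and $|F_1'''|\lesssim\epsilon/(\gamma^2\zeta)$, so Assumption 1 holds for small $c$.

Let $\bar v$ be the mean of $F_1'$ over a period. Substituting $dx=\psi'(y)\,dy$ gives $|\bar v-v|\le\nu\epsilon/2$. Let $F_2(x)=-\bar vx$, and give the two clients equal weight. Then $f$ is periodic, hence bounded below, and $|F_j'-f'|\le v+\nu\le\zeta$ for $j=1,2$. Since $|y-x|\le\epsilon P/(2\pi)$,

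$$\Big|f'(x)-\frac\nu2\cos\Big(\frac{2\pi x}P-\frac\pi K\Big)\Big|\le\nu\epsilon .$$

Translate both losses by $P/4$ to obtain a second population. Both $K$-step maps are translations of the line, so they are unchanged. In the last display the cosine becomes a sine. At every $x$, one of the two objectives therefore has derivative of magnitude at least

$$\nu\big(2^{-3/2}-\epsilon\big)\ge\nu/4\gtrsim\min\{\gamma L\zeta,\ \rho\gamma^2\zeta^2\}.$$

Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Upper bounds

Write $G(x)=Mx+b$ for a generic client. Let $\mathcal O$ be the linear span of all functions $p(G(x_1),\dots,G(x_r))$ of $(M,b)$, where $p$ is a polynomial and $x_1,\dots,x_r$ are fixed points.

The population mean of any element of $\mathcal O$ can be estimated with error $O_P(T^{-1/2})$. Indeed, broadcasting $x_1,\dots,x_r$ to a cohort returns the average of $s$ independent copies of a bounded random vector. The cumulants of order $k$ of this average are $s^{1-k}$ times those of a single copy. The moments of a single copy are therefore polynomials in moments that the server can estimate by sample means.

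**Lemma 6.** *For every $x$, the entries of $M^kG(x)$ belong to $\mathcal O$ for $k\le2r-1$. If $d\le2r$, this holds for all $k$.*

*Proof.* Put $[jk|lm]=M_{jl}M_{km}+M_{jm}M_{kl}$. This is a linear combination of the values of $(My)_j(My)_k$ at $y=e_l+e_m$, $y=e_l$ and $y=e_m$. By symmetry of $M$,

$$2M_{jl}M_{km}=[jk|lm]+[jm|lk]-[jl|km].$$

So every monomial of degree at most two in $M$ is a linear combination of polynomials, each depending on a single vector $My=G(x+y)-G(x)$.

Using the point $x$ and $r-1$ further points, it follows that $G(x)^\top M^kG(x)\in\mathcal O$ for $k\le2r-2$. This function is quadratic in $x$, so central differences compute its gradient $2M^{k+1}G(x)$ exactly. Together with $G(x)\in\mathcal O$, this proves the first claim.

For the second claim, let $S=\sum_{j=1}^r(u_ju_j^\top-v_jv_j^\top)$ for arbitrary vectors $u_j,v_j$. For nonzero scalars $t_j$,

$$\sum_{j=1}^r\Big\langle t_j(u_j+v_j),\ G\Big(\frac{u_j-v_j}{t_j}\Big)\Big\rangle=\operatorname{tr}(SM)+\sum_{j=1}^rt_j\langle u_j+v_j,b\rangle .$$

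The $(k+1)$-th power of this expression lies in $\mathcal O$. It is a polynomial in the $t_j$, so by interpolation its coefficients lie in $\mathcal O$. The same holds with $v_j$ replaced by $-v_j$. Hence $\mathcal O$ contains $\operatorname{tr}(SM)^{k+1}$, and it contains $\operatorname{tr}(SM)^k\langle\beta,b\rangle$ for every $\beta$ in the range of $S$.

If $d\le2r$, the invertible symmetric matrices with at most $r$ eigenvalues of each sign form a nonempty open set. All of them have the above form. As $S$ ranges over an open set, the powers $\operatorname{tr}(SM)^k$ span all homogeneous polynomials of degree $k$ in $M$. Thus the entries of $M^{k+1}$ and $M^kb$ lie in $\mathcal O$. ∎

Take $J=2r$, or any $J\ge2$ if $d\le2r$. Define the affine map

$$\Phi(x)=\sum_{k<J}h_k\gamma^k\,\mathbb E[M_i^kG_i(x)].$$

By (1), (2) and $\|G_i\|\le2\Gamma$,

$$\|\Phi(x)-\nabla f(x)\|\le\epsilon\,\Gamma(x),\qquad\epsilon=4(2\gamma L)^J\le1/9. \tag{4}$$

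By Lemma 6, the server can compute an affine map $\hat\Phi$ with $\|\hat\Phi(x)-\Phi(x)\|\le e_T(1+\|x\|)$, where $e_T=O_P(T^{-1/2})$. It outputs a minimizer $\hat x$ of $\|\hat\Phi(x)\|+T^{-1/4}\|x\|$.

Since $f$ is a quadratic that is bounded below, it has a minimizer $x^*$. With probability tending to one, $e_T\le T^{-1/4}$, and then

$$\|\Phi(\hat x)\|\le\|\hat\Phi(x^*)\|+T^{-1/4}\|x^*\|+e_T\le\epsilon\zeta+o(1).$$

Applying (4) at $\hat x$ gives $\|\nabla f(\hat x)\|\le4\epsilon\zeta+o(1)$. This is the upper bound in (b). Letting $J\to\infty$ proves (a).

#### A.4.2 Lower bound

Let $n=2r+1\le d$, and work on the space of symmetric $n\times n$ matrices $Z$. Let $\partial_{jk}$ be the derivative in the direction $E_{jk}=(e_je_k^\top+e_ke_j^\top)/2$, and put

$$\mathcal D=\det(\partial_{jk})=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{j=1}^n\partial_{j\sigma(j)} .$$

Since $\mathcal De^{\operatorname{tr}(SZ)}=\det(S)e^{\operatorname{tr}(SZ)}$ for symmetric $S$, the operator $\mathcal D$ has the same form in every orthonormal basis.

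Let $\pi_0$ be the uniform density on the Frobenius ball of radius $1/10$. Fix a smooth radial function $\varphi\ge0$, not identically zero, supported inside this ball and scaled so that $|\mathcal D\varphi|\le\pi_0$. Then

$$\pi_\pm=\pi_0\pm\mathcal D\varphi$$

are probability densities, invariant under orthogonal conjugation.

**Lemma 7.** *Let $Z_1,\dots,Z_s$ be independent with density $\pi_\pm$. An algorithm adaptively chooses $r$ vectors $q$, and after each choice observes $Z_1q,\dots,Z_sq$. The law of its observations does not depend on the sign.*

*Proof.* First fix orthonormal vectors $q_1,\dots,q_r$, and consider a *fiber* $\{Z:Zq_j=y_j\text{ for }j\le r\}$. In an orthonormal basis extending the $q_j$, its free coordinates are the entries $Z_{jk}$ with $j,k>r$. There are $r+1$ indices greater than $r$, so every permutation maps one of them to an index greater than $r$. Each term of $\mathcal D\varphi$ is therefore a derivative, along the fiber, of a compactly supported function. It follows that $\pi_+$ and $\pi_-$ have the same integral over every fiber.

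Now fix the algorithm's randomness. By Gram–Schmidt and padding, we may assume that its $r$ queries are orthonormal. In a basis starting with $q_1$, split each $Z_i$ into its first column and a symmetric form on $q_1^\perp$. Given these columns, $q_2$ is determined. Change the basis of $q_1^\perp$ so that it starts with $q_2$, which preserves Lebesgue measure on the remaining forms. Then split off their first columns, and continue for $r$ steps.

By Fubini's theorem, the joint density of the removed columns is the product, over $i$, of the integral of $\pi_\pm$ over the corresponding fiber. It does not depend on the sign, and these columns determine the observations. ∎

**Lemma 8.** *The moments $\mu_k^\pm=\frac1n\mathbb E_\pm\operatorname{tr}(I+Z)^k$ satisfy $\mu_k^+=\mu_k^-$ for $k<n$, and $\mu_n^+\ne\mu_n^-$.*

*Proof.* Since $n$ is odd, integration by parts gives $\mathbb E_+p-\mathbb E_-p=-2\int\varphi\,\mathcal Dp$ for every polynomial $p$. This vanishes if $\deg p<n$. It remains to show that the constant $\mathcal D\operatorname{tr}Z^n$ is nonzero. We have

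$$\mathcal D\operatorname{tr}Z^n=\sum_\sigma\operatorname{sgn}(\sigma)\sum_{(j_1,\dots,j_n)}\operatorname{tr}\big(E_{j_1\sigma(j_1)}\cdots E_{j_n\sigma(j_n)}\big),$$

where the inner sum runs over all orderings of $1,\dots,n$. Each trace is nonnegative. It can be positive only if the edges $\{j,\sigma(j)\}$ form one closed walk, which forces $\sigma$ to be an $n$-cycle. All $n$-cycles have sign $+1$, and each contributes a positive amount. ∎

Define $\mathcal P_\pm$ by

$$M=\ell(I+Z)\oplus\ell I_{d-n},\qquad b=\tfrac\zeta3e_1,\qquad Z\sim\pi_\pm,$$

where $\ell\le L/4$ is chosen below. Lemma 5 shows that both populations belong to the class. Lemma 7, applied to each cohort conditionally on the past, shows that they give the same law of replies.

Put $t=\gamma\ell$. By (1) and invariance, the first coordinate of $\nabla f_\pm(x)$ is

$$\alpha_\pm\ell x_1+\beta_\pm\frac\zeta3,\qquad\alpha_\pm=\sum_kh_kt^k\mu^\pm_{k+1},\qquad\beta_\pm=\sum_kh_kt^k\mu_k^\pm .$$

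The four coefficients $\alpha_\pm,\beta_\pm$ lie in $[0.9,1.2]$. By Lemma 8, (2) and $|\mu_k^\pm|\le1.1^k$,

$$\alpha_+-\alpha_-=h_{2r}(\mu_n^+-\mu_n^-)\,t^{2r}+O_r(t^{2r+1}),\qquad\beta_+-\beta_-=O_r(t^{2r+1}).$$

The lower bound on $h_{2r}$ in (2) is uniform in $K$. Hence there are $t_r,c_r'>0$, depending only on $r$, such that

$$|\beta_+/\alpha_+-\beta_-/\alpha_-|\ge c_r't^{2r}\qquad\text{for }t\le t_r .$$

Choose $\ell=L\min\{1/4,t_r\}$, so that $t\le t_r$. Then for every $x$,

$$\max_\pm\|\nabla f_\pm(x)\|\ge0.9\max_\pm\Big|\ell x_1+\frac{\zeta\beta_\pm}{3\alpha_\pm}\Big|\ge0.15\,c_r't^{2r}\zeta .$$

Lemma 4 completes the proof. ∎

### A.5 Proof of Theorem 4

**The populations.** Put $\ell=L/4$, $\delta=\ell/70$ and $\beta=\zeta/6$. Let $z\sim\mathcal N(0,I/d)$. Independently, let $Y=(X+X^\top)/\sqrt{2d}$, where $X$ has independent standard Gaussian entries. For a unit vector $w$, define

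$$M=\ell I+\delta(Y+wz^\top+zw^\top),\qquad b=\beta z .$$

Let $\mathcal P_w$ be the law of $(M,b)$ conditioned on $\|Y\|\le3$ and $\|z\|\le2$. By standard Gaussian concentration, this event fails with probability at most $e^{-c_1d}$ for large $d$. Lemma 5 applies to $\mathcal P_w$.

**A good output reveals $w$.** Under $\mathcal P_w$, symmetry gives

$$\mathbb EM=\ell I,\qquad\mathbb Eb=0,\qquad\mathbb E[Mb]=\delta\beta(1+1/d)\,\mathbb E\|z\|^2\,w .$$

By (1) and (2), $\nabla f(x)=\bar Ax+\bar a$, where

$$\|\bar A-\ell I\|\lesssim\gamma L^2,\qquad\|\bar a-\mu w\|\lesssim\gamma^2L^2\zeta .$$

Here $\mu=h_1\gamma\delta\beta(1+1/d)\mathbb E\|z\|^2=\Theta(\gamma L\zeta)$ does not depend on $w$.

If $\|\nabla f(x)\|\le\mu/10$, then $\|x\|\lesssim\mu/L$. Consequently

$$\|\ell x+\mu w\|\le\mu/10+O(\gamma L\mu)\le\mu/5$$

for small $c_0$. Draw $w$ uniformly from a set of $e^{c_2d}$ unit vectors with pairwise distances at least $1/2$. Any such $x$ then determines $w$.

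**Each round reveals little.** Dropping the conditioning changes the law of the history by at most $sTe^{-c_1d}$ in total variation. Without it, the normalized reply at $x$ has law $\mathcal N(\ell x,\Sigma/(sd))$, where

$$\Sigma=\delta^2(\|x\|^2I+xx^\top)+BB^\top,\qquad B=(\beta+\delta\langle w,x\rangle)I+\delta wx^\top .$$

On the orthogonal complement of $w$ and $x$, the matrix $\Sigma$ is a multiple of the identity.

All eigenvalues of $\Sigma$ are $\Theta(\alpha_0)$, where $\alpha_0=\beta^2+\delta^2\|x\|^2$. The upper bound is immediate. For the lower bound, use $\Sigma\succeq\delta^2\|x\|^2I$ if $\delta\|x\|>\beta/4$, and use $\sigma_{\min}(B)\ge\beta/2$ otherwise.

Cover this range by a geometric grid of $O(d)$ values $\alpha_j$ with ratio $1+1/d$. Let $Q_x$ be the uniform mixture of the laws $\mathcal N(\ell x,\alpha_jI/(sd))$, which does not depend on $w$.

For a suitable $j$, at least $d-2$ eigenvalues of $\Sigma/\alpha_j$ are $1+O(1/d)$, and the others are $\Theta(1)$. The Kullback–Leibler divergence of the reply from that component is therefore $O(1)$. Its divergence from $Q_x$ is then $O(\log d)$, uniformly in $x$ and $w$. By the chain rule, the mutual information between $w$ and the history is $O(T\log d)$.

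**Putting the pieces together.** By Fano's inequality, averaged over $w$,

$$\Pr\big[\|\nabla f(\hat x_T)\|\le\mu/10\big]\le\frac{O(T\log d)+\log2}{c_2d}+sTe^{-c_1d}.$$

The right side is at most $1/2$ when $c$ is small and $d_0$ is large. Some $w$ therefore satisfies the conclusion of the theorem. ∎
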